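# The minimal rank of the dissipation matrix over the rational numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stabilizable linear-quadratic control problem, regular or singular, the least rank of a nonnegative dissipation matrix is the rank $r$ of the transfer matrix. This was shown by Schumacher in 1983. The minimizing solutions may all be irrational, even for rational data. How much rank must be added to make the solution rational as well? We prove that $\min(r,3)$ always suffices, and that for every $r$ some system with at most six states needs this much. Whenever the optimal cost is a limit of rational solutions, these can be taken with dissipation rank at most $2r$, and this bound is also sharp. The main step is a spectral factorization over $\mathbb Q$ with $r+3$ rows.

## 1. Introduction

Answering a question of Willems [2], Schumacher [1] showed that rank minimization for the dissipation matrix extends the algebraic Riccati equation to singular problems. He ended by asking for effective ways to use this characterization. We determine how much of it survives in exact rational arithmetic.

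Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad x(0)=x_0, \tag{1.1}$$
with $m$ inputs and cost $J=\int_0^\infty\|y\|^2$. **All four matrices have entries in $\mathbb Q$.** We keep the standing assumptions of [1]: $(A,B)$ is stabilizable, $(C,A)$ is detectable, $\binom BD$ is injective and $(C\ D)$ is surjective. Let $r\ge1$ be the rank of $W(s)=C(sI-A)^{-1}B+D$. The dissipation matrix is
$$F(K)=\begin{pmatrix}A'K+KA+C'C&KB+C'D\\ B'K+D'C&D'D\end{pmatrix}. \tag{1.2}$$
A *solution* is a real symmetric $K$ with $F(K)\ge0$. Let $x_0'K^+x_0$ be the infimum of $J$ subject to $x(\infty)=0$. Write $\bar f(s)=f(-s)$ and $V^*(s)=V(-s)'$.

We use the following results of [1].

- $K^+$ is the largest solution, and $\operatorname{rank}F(K^+)=r$ is the least rank over all solutions.
- Let $F(K)=L'\Delta L$ with $\Delta>0$ and $L=(L_x\ L_u)$. Then $V=L_x(sI-A)^{-1}B+L_u$ satisfies $V^*\Delta V=W^*W$ and has rank $r$.
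- If $K=K^+$ and $L$ has $r$ rows, then $V$ has a right inverse with no poles in $\operatorname{Re}s>0$.

A rational solution gives an exactly verifiable lower bound for the optimal cost, and $\operatorname{rank}F(K)$ counts the weighted squares in the certificate. Rank $r$ cannot be expected. For
$$\dot x=u,\qquad y=(x,\ x+u)', \tag{1.3}$$
the rank minimizers are $K=-1\pm\sqrt2$. We show that the sharp bound for rational solutions is $r+\min(r,3)$, whatever the numbers of states and outputs. In the regular case, there is thus always a rational $K$ whose Riccati residual is nonnegative and has rank at most three.

The nearest earlier results concern sums of squares. Pourchet [3] proved that five squares suffice for a nonnegative polynomial over $\mathbb Q$, and Benoist [4] extended this bound to function fields of curves. For symmetric polynomial matrices that are nonnegative on the real line, one extra row suffices over $\mathbb R$ (see [5]), whereas the bound of [6] over $\mathbb Q$ is a multiple of the size. In the exact Hermitian certificates of [7], the number of terms grows with the degree. Diagonalizing and applying a scalar theorem likewise gives a multiple of $r$. We know of no earlier additive bound for spectral factorization over $\mathbb Q$. Our arithmetic step is related to Suresh's theorem [8] on symbols in degree three, which at the prime 2 requires a totally imaginary ground field.

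Section 2 gives the lower bound. Section 3 turns polynomial factors into solutions and moves these toward $K^+$. Section 4 constructs factors with three additional rows. The theorems are assembled in Section 5.

## 2. A lower bound for rational solutions

Rational coordinate changes and rational state feedback act on $K$ and $F(K)$ by rational congruences. So we may assume that
$$A=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad B=\binom{B_1}{0},\qquad C=(C_1\ C_2),$$
where $A_2$ is Hurwitz and $(A_1,B_1)$ consists of $m$ chains of integrators, of lengths $\kappa_i\ge0$.

Let $N$ be block diagonal with columns $(1,s,\dots,s^{\kappa_i-1})'$. Put $P=\operatorname{diag}(s^{\kappa_i})$, $G=\binom NP$ and $Z=C_1N+DP=WP$. When $G$ is used for the whole system, we insert zero rows for the uncontrollable states. Since $sN=A_1N+B_1P$,
$$G^*F(K)G=Z^*Z. \tag{2.1}$$
For $\operatorname{Re}z>0$, the columns of $G(z)$ span $\mathcal N_z=\{(x,u):Ax+Bu=zx\}$.

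Write $Z=Z_0T$, where $T$ consists of $r$ rows of a unimodular matrix over $\mathbb Q[s]$, and put
$$\Phi=Z_0^*Z_0,\qquad \varphi=\det\Phi\neq0. \tag{2.2}$$
Up to a constant, $\varphi$ is the product of the nonzero invariant factors of $Z^*Z$. For a regular controllable problem, it is the characteristic polynomial of the Hamiltonian matrix.

A *factor of height $\rho$* is a pair $Y\in\mathbb Q[s]^{\rho\times r}$, $\Delta\in\mathbb Q^{\rho\times\rho}$ with $\Delta=\Delta'>0$ and $Y^*\Delta Y=\Phi$.

**Lemma 1.** *For each $r\ge1$ there is a regular, controllable and observable system with at most six states and $\operatorname{rank}W=r$, for which every rational solution has $\operatorname{rank}F(K)\ge r+\min(r,3)$.*

*Proof.* Take the direct sum of the first $r$ systems in the list
$$\begin{array}{ll}
\ddot q_1=u_1,& y_1=(q_1,\ \ddot q_1),\\
\dot q_2=u_2,& y_2=(q_2,\ q_2+\dot q_2),\\
q_3^{(3)}=u_3,& y_3=(q_3,\ q_3+\dot q_3,\ \ddot q_3,\ \ddot q_3+q_3^{(3)}),
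\end{array}$$
continued by the static systems $y_j=u_j$ for $j\ge4$. The standing assumptions hold, and we take $T=I$. Then $\Phi$ is the leading $r\times r$ part of
$$\operatorname{diag}(a,\ b,\ ab,\ 1,\ 1,\dots),\qquad a=s^4+1,\quad b=2-s^2 .$$

Let $\zeta=e^{i\pi/4}$, so that $a(\zeta)=0$ and $b(\zeta)=2-i$. The automorphism $\sigma:\zeta\mapsto-\zeta$ of $\mathbb Q(\zeta)$ has fixed field $\mathbb Q(i)$. We claim that
$$c(2-i)\ \text{ is not a norm from }\mathbb Q(\zeta)\text{ to }\mathbb Q(i),\ \text{ for any }c\in\mathbb Q^\times. \tag{2.3}$$
Indeed, modulo either prime $2\pm i$, the element $i$ becomes a nonsquare in $\mathbb F_5$. Both primes are therefore inert in $\mathbb Q(\zeta)$, and a norm has even order at each. But the two orders of $c(2-i)$ differ by one.

Suppose a rational solution violates the bound. Write $F(K)=L'\Delta L$ over $\mathbb Q$, with $\Delta>0$ and $L$ of full row rank. By (2.1), $Y=LG$ gives a factor. Adding zero rows, we may assume its height is $\rho=r+\min(r,3)-1$. Give $\mathbb Q(\zeta)^\rho$ the Hermitian form $\sigma(v)'\Delta w$. The columns of $Y(\zeta)$ have Gram matrix $\Phi(\zeta)$.

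These columns are independent. If $Y(\zeta)v=0$, then $\Phi(\zeta)v=0$, so only $v_1$ and $v_3$ can be nonzero (put $v_3=0$ if $r<3$). Lift these entries to $\mathbb Q[s]$. Then $a$ divides $Yv$, so $a^2$ divides $v^*\Phi v=a(\bar v_1v_1+b\bar v_3v_3)$. Hence $\bar v_1v_1+b\bar v_3v_3$ vanishes at $\zeta$, and (2.3) forces $v(\zeta)=0$.

The column space has a radical of dimension $\nu$, where $\nu=1$ for $r\le2$ and $\nu=2$ for $r\ge3$. Completing the radical to $\nu$ hyperbolic planes gives a nondegenerate subspace of dimension $r+\nu$. For $r=1$ this exceeds $\rho$. For $r\ge2$ it is the whole space, so $\det\Delta$ equals $(-1)^\nu(2-i)$ times a norm. This contradicts (2.3). ∎

## 3. Polynomial factors and the optimal cost

We now pass from factors to solutions. The first part of the argument is the two-variable calculus of [9].

**Lemma 2.** *Let $(Y,\Delta)$ be a factor of height $\rho$, with $Y$ of full column rank at the zeros of $\chi(s)=\det(sI+A_2)$. Then there are a rational solution $K$ and a rational matrix $L$ with $\rho$ rows such that $F(K)=L'\Delta L$ and $LG=YT$.*

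*Proof.* Since $(YT)^*\Delta(YT)=Z^*Z$ and $\Delta>0$, column $i$ of $YT$ has degree at most $\kappa_i$. So $YT=L_cG$ for a constant matrix $L_c$. Let $F_c$ be the dissipation matrix of the controllable part, and put $M=L_c'\Delta L_c-F_c(0)$.

The matrix $G(\eta)'MG(s)$ vanishes for $\eta=-s$. After division by $\eta+s$, its $(i,j)$ entry has degree less than $\kappa_i$ in $\eta$ and less than $\kappa_j$ in $s$. Thus
$$G(\eta)'MG(s)=(\eta+s)N(\eta)'K_{11}N(s) \tag{3.1}$$
for a unique, hence symmetric, rational $K_{11}$. The right side equals $G(\eta)'(F_c(K_{11})-F_c(0))G(s)$. Comparing coefficients gives $F_c(K_{11})=L_c'\Delta L_c$.

Let $L_2$ denote the remaining columns of $L$. The off-diagonal block of $F(K)=L'\Delta L$ reads
$$K_{21}(A_1\ B_1)+A_2'K_{21}(I\ 0)-L_2'\Delta L_c=-R, \tag{3.2}$$
where $R=A_{12}'K_{11}(I\ 0)+C_2'(C_1\ D)$. Consider
$$\Sigma(s)=\begin{pmatrix}(A_1-sI\ \ B_1)\\-\Delta L_c\end{pmatrix}.$$
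Its kernel over $\mathbb Q(s)$ consists of the vectors $Gv$ with $Tv=0$. For these, $Zv=0$, and $K_{11}Nv=0$ by (3.1). So $R$ vanishes on this kernel.

At a zero of $\chi$, the kernel of $\Sigma$ still has dimension $m-r$. The Smith form therefore gives a solution of $X\Sigma=-R$ without poles at those zeros. Reduce $X$ modulo $\chi$ to a polynomial $\sum s^jX_j$. By the Cayley–Hamilton theorem, $(K_{21}\ L_2')=\sum(-A_2')^jX_j$ solves (3.2).

The last block is a Lyapunov equation for $K_{22}$. It has a unique rational symmetric solution because $A_2$ is Hurwitz. ∎

The next lemma raises a solution while keeping the number of rows. The step is of the low-rank ADI type; compare [10, 11].

**Lemma 3.** *Let $(Y,\Delta)$ be a factor of height $\rho$, with $Y$ of full column rank throughout $\operatorname{Re}s>0$. Then $K^+$ is the limit of a nondecreasing sequence of rational solutions with $\operatorname{rank}F(K_j)\le\rho$.*

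*Proof.* Take $K_0$ from Lemma 2. Then $F(K_0)$ has rank $r$ on each $\mathcal N_z$ with $\operatorname{Re}z>0$. On this space the Hermitian form $F(K)$ equals
$$2(\operatorname{Re}z)\,x^HKx+\|Cx+Du\|^2,$$
which increases with $K$. Apply a rational feedback that makes $A$ Hurwitz. For every solution $K\ge K_0$, the associated matrix $V(z)$ then has rank exactly $r$ throughout $\operatorname{Re}z>0$.

Given $F(K)=L'\Delta L$, put $H=L_x(I-A)^{-1}$. Let $\Pi$ be the $\Delta$-orthogonal projection with kernel $\operatorname{im}V(1)$. Define
$$\tilde K=K+2H'\Delta\Pi H,\qquad \tilde L=(L_x-2\Pi H\ \ \ L_u). \tag{3.3}$$
These matrices are rational, and $\tilde K\ge K$. With $v=L_xx+L_uu$, we have $H(Ax+Bu)=Hx+V(1)u-v$. The quadratic form $F(\tilde K)$ is therefore
$$\|v\|_\Delta^2+4\langle\Pi Hx,\ \Pi Hx-v\rangle_\Delta=\|v-2\Pi Hx\|_\Delta^2 .$$
Thus $F(\tilde K)=\tilde L'\Delta\tilde L$.

Iterating gives $K_j\uparrow K_\infty\le K^+$. Along a subsequence, $L_j\to L_\infty$. The projections converge along it too, because $V_j(1)$ and $V_\infty(1)$ all have rank $r$. Since $K_{j+1}-K_j\to0$, we obtain $\Pi_\infty H_\infty=0$. From $L_x=H(I-A)$ and $L_u=V(1)-HB$ it follows that $\operatorname{im}L_\infty=\operatorname{im}V_\infty(1)$.

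As a map into this $r$-dimensional space, $V_\infty$ is stable and has full row rank in the open right half plane. It is therefore outer, that is, it has dense range on $H^2$. So for every $x_0$, a control $u\in L^2$ can make $\int\|v\|_\Delta^2$ arbitrarily small. For such controls $x(\infty)=0$ and $J=x_0'K_\infty x_0+\int\|v\|_\Delta^2$. Hence $K_\infty=K^+$. ∎

It remains to construct factors. In Lemmas 5–8, $\Phi$ may be any nonsingular matrix in $\mathbb Q[s]^{r\times r}$ that satisfies $\Phi^*=\Phi$ and is nonnegative on the imaginary axis. We begin with a classical degree reduction.

**Lemma 4.** *Let $\Gamma=\Gamma^*$ be unimodular over $\mathbb Q[s]$ and nonnegative on the imaginary axis. Then $\Gamma=U^*\Delta U$, with $U$ unimodular over $\mathbb Q[s]$ and $\Delta>0$ constant.*

*Proof.* Write $\deg\gamma_{ii}=2d_i$, and minimize $\sum d_i$ by unimodular congruence. Positivity gives $\deg\gamma_{ij}\le d_i+d_j$. So the matrix with entries $(-s)^{-d_i}\gamma_{ij}s^{-d_j}$ has a rational limit $\Gamma_\infty$ at infinity.

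Suppose $\Gamma_\infty c=0$ with $c\ne0$ rational. Choose $j$ with $c_j\neq0$ and $d_j$ maximal. Replacing $e_j$ by $\sum c_is^{d_j-d_i}e_i$ lowers $d_j$, a contradiction. Hence $0=\deg\det\Gamma=2\sum d_i$, and the reduced matrix is constant. ∎

Next comes a statement of Cassels–Pfister type (compare [5]), with control of the zeros.

**Lemma 5.** *Suppose $V^*\Delta V=\Phi$, with $V\in\mathbb Q(s)^{\rho\times r}$ and $\Delta>0$ constant and rational.*

*(a) If $\chi\in\mathbb Q[s]$ is coprime to $\bar\chi$, there is a factor $(Y,\Delta)$ with $Y$ of full column rank at the zeros of $\chi$.*

*(b) If $\rho>r$ and $\det\Phi$ is squarefree, there is a factor $(Y,\Delta)$ with $Y$ of full column rank everywhere in $\mathbb C$.*

*Proof.* Let $\mathcal O=\mathbb Q[s]$. For a submodule $\mathcal M\subset\mathbb Q(s)^\rho$, put $\mathcal M^\sharp=\{w:w^*\Delta\mathcal M\subset\mathcal O\}$. The module $\mathcal L=V\mathcal O^r$ lies in $\mathcal L^\sharp$. The lattice $\Lambda=\mathcal L+(\mathcal O^\rho\cap\mathcal L^\sharp)$ is self-dual, since
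$$\Lambda^\sharp=\mathcal L^\sharp\cap(\mathcal O^\rho+\mathcal L)=\Lambda .$$

Let $e_1,\dots,e_{\rho-r}$ be a basis of $\ker V^*\Delta$. For each prime $\pi\mid\chi$, replace the localization $\Lambda_\pi$ by
$$\mathcal L_\pi\oplus\mathcal O_\pi e_1\oplus\dots\oplus\mathcal O_\pi e_{\rho-r}, \tag{3.4}$$
and replace $\Lambda_{\bar\pi}$ by the dual of (3.4). The resulting lattice is still self-dual and contains $\mathcal L$.

By Lemma 4, it has a basis matrix $U$ with $U^*\Delta U$ constant. This $U$ is bounded on the imaginary axis, so it has no pole at $0$. Replacing it by $UU(0)^{-1}$ gives $U^*\Delta U=\Delta$. Then $Y=U^{-1}V$ gives a factor. It has full rank modulo $\pi$ because $\mathcal L_\pi$ is a direct summand of $\Lambda_\pi$. This proves (a).

For (b), make the same change at one member of each nonassociate pair $\pi,\bar\pi$ of primes dividing $\det\Phi$. This time replace $e_1$ in (3.4) by $e_1+V\Phi^{-1}q$, where $q$ generates the cyclic module $\mathcal O_\pi^r/\Phi\mathcal O_\pi^r$. Now $V^*\Delta$ maps $\Lambda_\pi$ onto $\mathcal O_\pi^r$. Since $V^*\Delta U=Y^*\Delta$, the matrix $Y$ has full rank modulo $\bar\pi$ as well as modulo $\pi$.

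If $Y$ lost rank modulo any other prime $\pi$, the Cauchy–Binet formula would give $\bar\pi\pi\mid\det\Phi$. Such a prime either does not divide $\det\Phi$ or is associate to $\bar\pi$, so this is impossible. ∎

From here on put $t=-s^2$. For $g=g_1(t)+sg_2(t)$ we have $\bar gg=g_1^2+tg_2^2$. Hilbert symbols are written $(\cdot\,,\cdot)$.

**Lemma 6.** *Let $e\in\mathbb Q[t]$ have no zeros in $[0,\infty)$. Then $e$ divides $\bar gg+c$ for some $g\in\mathbb Q[s]$ and some positive integer $c$.*

*Proof.* By Hensel lifting and the Chinese remainder theorem, it suffices to solve $g_1^2+\theta g_2^2=-c$ in $E=\mathbb Q(\theta)$ for each zero $\theta$ of $e$. By Hasse–Minkowski, we need $(-\theta,-c)_w=1$ at all places $w$ of $E$.

Choose a finite set $S$ of primes, containing 2, outside which every $\theta$ is a unit. Put $\mu=4\prod_{p\in S}p$, and let $\Omega$ be the splitting field of $e(-s^2)(s^\mu-1)$. By Chebotarev's theorem, there is an unramified prime $c\notin S$ whose Frobenius class in $\Omega$ is that of complex conjugation.

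Then $-c\equiv1\pmod\mu$, so $-c$ is a square at the places over $S$. At real places, $-\theta>0$.

For $w\mid c$, let $\{1,\sigma\}$ be the decomposition group of a place of $\Omega$ above $w$, and let $z^2=-\theta$. If $\sigma\theta\ne\theta$, then $E_w$ is the whole completion of $\Omega$. If $\sigma\theta=\theta$, take an embedding in which $\sigma$ is complex conjugation. There $\theta$ is real, hence negative, so $\sigma z=z$. In both cases $z\in E_w$.

At the remaining finite places, both entries of the symbol are units and the residue characteristic is odd. ∎

**Lemma 7.** *There is a factor of height $2r$ that loses rank only at zeros of those irreducible divisors of $\det\Phi$ which have a zero on the imaginary axis.*

*Proof.* Let $\pi$ be such a divisor. Then $\bar\pi=\pm\pi$. After a unimodular congruence, $\pi$ divides the first row and column of $\Phi$. The $(1,1)$ entry is nonnegative on the axis, so it is divisible by $\pi^2$. We can therefore remove $\operatorname{diag}(\pi,1,\dots,1)$ on the right and its adjoint on the left. Repeating gives $\Phi=\Theta^*\Phi_1\Theta$, where $\det\Theta$ is, up to a constant, a product of such divisors, and $\det\Phi_1$ has no imaginary zeros.

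By Lemma 6, $\bar gg+c=h\det\Phi_1$ for an even polynomial $h$. Put
$$\Gamma=\begin{pmatrix}\Phi_1&gI\\ \bar gI&h\operatorname{adj}\Phi_1\end{pmatrix}.$$
The Schur complement of $\Phi_1$ is $c\Phi_1^{-1}$. So $\Gamma$ is positive on the axis and $\det\Gamma=c^r$. Write $\Gamma=U^*\Delta U$ by Lemma 4. Take $Y=U_1\Theta$, where $U_1$ consists of the first $r$ columns of $U$. ∎

## 4. Factors with three additional rows

Let $k$ be a field of characteristic zero. A *form* will be a nondegenerate Hermitian form over $k(s)$, and $\sim$ denotes Witt equivalence. Every form has a diagonalization $h=\langle f_1,\dots,f_n\rangle$ with $f_i\in k(t)$. Entries may be multiplied by nonzero *norms* $\bar gg$, which include $t$ and the squares of $k(t)$. So we may take the $f_i$ to be squarefree polynomials with $f_i(0)\ne0$.

We use three published results.

- **Jacobson** [12, Ch. 10]. The form $h$ is isotropic, or hyperbolic, exactly when its trace form $\langle1,t\rangle\otimes\langle f_1,\dots,f_n\rangle$ over $k(t)$ is.
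- **Milnor** [12, Ch. 6]. A quadratic form over $k(t)$ whose second residues at all monic primes vanish is Witt equivalent to a form over $k$.
- **Leep** [13], and Parimala and Suresh [14] for odd $p$. For every prime $p$, every quadratic form over $\mathbb Q_p(t)$ of dimension greater than 8 is isotropic.

For a monic prime $\pi\ne t$ of $k[t]$ with zero $\theta$, the second residue of the trace form is
$$\partial_\pi h=\langle1,\theta\rangle\otimes\big\langle(f_i/\pi)(\theta):\pi\mid f_i\big\rangle .$$
Both residues at $t=0$ equal $h(0)=\langle f_i(0)\rangle$. Both residues at infinity equal the form $h(\infty)$ of leading coefficients. Thus
$$h\sim0\iff h(0)\sim0\ \text{ and }\ \partial_\pi h\sim0\text{ for all }\pi\neq t. \tag{4.1}$$
Applying Hasse–Minkowski to these residues, as in [15], shows that a form over $\mathbb Q(s)$ is hyperbolic if it is so over $\mathbb R(s)$ and over every $\mathbb Q_p(s)$.

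Put $[a,b]=\langle1,-a,-b,ab\rangle$. For $k=\mathbb Q_p$, each residue of $[a,b]$ is either zero or the unique anisotropic class of dimension four. Record it by a sign $\varepsilon_\pi$, $\varepsilon_0$ or $\varepsilon_\infty$, equal to $1$ for the zero class. The signs are computed as follows.

- If $a$ and $b$ both have even order at $\pi$, then $\varepsilon_\pi=1$.
- If $a$ has odd order and $b$ is a unit, then $\varepsilon_\pi=(-\theta,b(\theta))$ over $\mathbb Q_p(\theta)$. The same holds with $a$ and $b$ exchanged.
- If both have order one, then $\varepsilon_\pi=(-\theta,-(a/b)(\theta))$.
- The signs $\varepsilon_0$ and $\varepsilon_\infty$ are the Hilbert symbols of the lowest and of the leading coefficients of $a$ and $b$.

By (4.1), the $\varepsilon_\pi$ and $\varepsilon_0$ determine the Witt class of $[a,b]$.

**Lemma 8.** *There is a matrix $V\in\mathbb Q(s)^{(r+3)\times r}$ with $V^*V=\Phi$.*

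The proof follows the classical proof of Hasse–Minkowski. In place of Dirichlet's theorem it uses Salberger's device [16] of approximating a polynomial while leaving one auxiliary prime free.

*Proof.* Write $\Phi\cong\langle f_1,\dots,f_r\rangle$ as above. Each $f_i$ is positive on $[0,\infty)$. Put $\delta=\prod f_i$, let $f$ be the product of the distinct monic primes dividing $\delta$, and set
$$\xi=\langle1\rangle\perp\delta I_{r+3}\perp(-\delta\Phi).$$
It suffices to find $a,b\in\mathbb Q[t]$ with $\xi\sim[a,b]$. Witt cancellation then gives $I_{r+3}\cong\Phi\perp\delta\langle-a,-b,ab\rangle$.

*Step 1: the local problems.* Over $\mathbb R$, polynomials positive on $[0,\infty)$ are norms. So $\xi\sim I_4\cong[a,b]$ whenever $a$ and $b$ are negative on $[0,\infty)$.

Over $\mathbb Q_p$, forms of dimension five are isotropic by Leep's theorem. Forms of dimension at least four thus represent every nonzero element of $\mathbb Q_p(t)$. Splitting off $f_1,\dots,f_r$ in turn gives $I_{r+3}\cong\Phi\perp\Psi$ with $\dim\Psi=3$. The determinant of $\delta\Psi$ is a norm, so $\delta\Psi\cong\langle-a_p,-b_p,a_pb_p\rangle$ for some $a_p,b_p$. Hence $\xi\sim[a_p,b_p]$ over $\mathbb Q_p$.

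The signs of these local forms come from global data. The product of the entries of $\xi$ is $(-1)^r$ times a square. So for a monic prime $\pi\ne t$ of $\mathbb Q[t]$, we have $\partial_\pi\xi=\langle1,\theta\rangle\otimes\psi$ with $\dim\psi$ even. Let $\alpha_\pi\in\mathbb Q(\theta)^\times$ be the signed discriminant of $\psi$, with $\alpha_\pi=1$ if $\pi\nmid f$. The Clifford invariant of $\partial_\pi\xi$ is the quaternion algebra $(-\theta,\alpha_\pi)$. Therefore the factor $\pi_w$ of $\pi$ belonging to a place $w\mid p$ has sign
$$\varepsilon_{\pi_w}=(-\theta,\alpha_\pi)_w. \tag{4.2}$$

Similarly, $\varepsilon_0$ and $\varepsilon_\infty$ are the local Clifford invariants of the rational forms $\xi(0)$ and $\xi(\infty)$. Both forms are Witt equivalent to $I_4$ over $\mathbb R$, where the invariant is $-1$. So each of these two signs is $1$ for almost all $p$, and by reciprocity each has product $-1$ over all finite $p$. In particular, $\xi\sim0$ over $\mathbb Q_p$ outside a finite nonempty set $S$ of primes.

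*Step 2: a common $b$.* We find a squarefree $b\in\mathbb Q[t]$, divisible by $f$ and negative on $[0,\infty)$, such that $\xi\sim[a_p,b]$ over every $\mathbb Q_p$ for suitable $a_p$. For $p\notin S$, take $a_p=1$.

Let $p\in S$ and $\gamma=\langle a_p,b_p,-a_pb_p\rangle$. If $\gamma$ represents $\beta\neq0$, comparison of determinants gives $\gamma\cong\langle\tilde a,\beta,-\tilde a\beta\rangle$ for some $\tilde a$. Hence $\xi\sim[\tilde a,\beta]$.

For each prime $\pi\mid f$ of $\mathbb Q_p[t]$, the trace form of $\gamma$ takes a value of odd order over the $\pi$-adic completion. This is clear if some diagonal entry has odd order. Otherwise its reduction is a six-dimensional form over a $p$-adic field. That form is isotropic, so the trace form is isotropic by Hensel's lemma, and hence universal.

By weak approximation in $\mathbb Q_p(t)$, some value $\beta$ of $\gamma$ has odd order at every $\pi\mid f$. Removing norms and renaming, we obtain $\xi\sim[a_p,fc_p]$, where $a_p$ and $fc_p$ are squarefree polynomials not vanishing at $0$. Multiplying by suitable norms $t+j^2$, we give all the $c_p$ the same degree $n$.

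Choose $c\in\mathbb Q[t]$ of degree $n$, close to $c_p$ for $p\in S$ and close to $-(t+1)^n$ over $\mathbb R$. Put $b=fc$. By Krasner's lemma, the prime factors of $c$ over $\mathbb Q_p$ are close to those of $c_p$ and define the same fields. In $a_p$, replace each prime factor shared with $c_p$ by its neighbour in $c$.

Square classes are open, so all corresponding signs are unchanged by this perturbation. The primes that moved do not divide $f$, so they carry the sign $1$ both before and after. Thus $\xi\sim[a_p,b]$ with the modified $a_p$.

*Step 3: congruence conditions on $a$.* We may assume that each $a_p$ is squarefree and coprime to $tb$. Indeed, if $d=\gcd(a_p,b)\ne1$, multiply $a_p$ by $d^2-b$. This is a value of $\langle1,-b\rangle$, so $[a_p,b]$ is unchanged. The product is $d^2(a_p/d)(d-b/d)$, whose last two factors are coprime to $b$. Now remove squares and powers of $t$.

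Let $b_\infty$ be the leading coefficient of $b$. Prescribed Hilbert symbols against a fixed rational number are realized by a rational number if they are realized locally, are almost all $1$, and have product $1$ over all places [17, Ch. III, Thm. 4]. By Step 1, there are therefore negative rationals $\alpha_0,\alpha_\infty$ with
$$(\alpha_0,b(0))_p=\varepsilon_0,\qquad(\alpha_\infty,b_\infty)_p=\varepsilon_\infty\qquad\text{for every }p. \tag{4.3}$$
Choose $\alpha\in\mathbb Q[t]$ of degree at most $\deg b$, with $\alpha(0)=\alpha_0$ and $\alpha\equiv\alpha_\pi\pmod\pi$ for all $\pi\mid b$. Then $\alpha$ is coprime to $tb$. We seek
$$a=\alpha+tbg,\qquad g=(\alpha_\infty/b_\infty)t^M+\text{lower terms}. \tag{4.4}$$

Call a polynomial (4.4) over $\mathbb Q_p$ *good* if $(-\theta,b(\theta))=1$ over $\mathbb Q_p(\theta)$ for every zero $\theta$ of $a$. For good $a$, the form $[a,b]$ has the same signs as $\xi$. This follows from (4.2) at divisors of $b$ and from (4.3) at $0$. At all other primes both signs are $1$. Hence $\xi\sim[a,b]$ over $\mathbb Q_p$.

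For fixed $M$, goodness is an open condition on $g$. After a small perturbation, each new zero $\tilde\theta$ lies near an old zero $\theta$, and $\mathbb Q_p(\theta)\subset\mathbb Q_p(\tilde\theta)$ by Krasner's lemma. The ratios $\tilde\theta/\theta$ and $b(\tilde\theta)/b(\theta)$ are then squares in the larger field, so the symbol remains $1$.

*Step 4: for each $p$, good polynomials exist for all large $M$.* By (4.2), $\alpha/a_p$ is congruent modulo $b$ to $\bar g_0g_0$ for some $g_0\in\mathbb Q_p[s]$. By (4.3), we can write
$$\alpha_0/a_p(0)=u_0^2-b(0)v_0^2,\qquad \alpha_\infty/a_{p,\infty}=u_\infty^2-b_\infty v_\infty^2$$
in $\mathbb Q_p$, where $a_{p,\infty}$ is the leading coefficient of $a_p$.

For large $l$, choose a nonzero $X\in\mathbb Q_p[s]$ of degree at most $l$, congruent to $g_0$ modulo $b$, with constant term $u_0$ and with coefficient $u_\infty$ at $s^l$. Put $X_1=v_0+\lambda s+v_\infty s^{l-\deg_t b}$. Choose $\lambda\in\mathbb Q_p$ so that $X$ and $X_1$ have no common zero. This is possible because $(u_0,v_0)\ne(0,0)$. Then
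$$a=a_p\,(\bar XX-b\bar X_1X_1)$$
is congruent to $\alpha$ modulo $tb$, has leading coefficient $\alpha_\infty$, and has degree $\deg a_p+l$ in $t$. So it has the shape (4.4).

At a zero of $a_p$, the required symbol is a sign of $\xi$ at a prime not dividing $f$, and so equals $1$. Let $\theta$ be a zero of the second factor. If $-\theta$ is a square in $\mathbb Q_p(\theta)$, there is nothing to prove. Otherwise put $z=\sqrt{-\theta}$. Then $X_1(z)\ne0$, since $X_1(z)=0$ would force $X(z)=0$. So $b(\theta)$ is the norm of $X(z)/X_1(z)$, and the symbol is again $1$.

*Step 5: a common $a$.* Write $\alpha\beta_1+tb\beta_2=1$ in $\mathbb Q[t]$. Choose a finite set $S_1$ of primes, containing 2, outside which $\alpha,b,\beta_1,\beta_2$ are integral and $\alpha_\infty,b_\infty$ are units.

If $p\notin S_1$ and $g$ is $p$-integral, then $a$ is good. Indeed, its zeros $\theta$ are integral. The identity $a\beta_1+tb(\beta_2-g\beta_1)=1$ shows that $\theta$ and $b(\theta)$ are units, and $p$ is odd.

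Choose a prime $q\notin S_1$ that splits completely in the splitting field of $b(-s^2)(s^2-b_\infty)$. Over $\mathbb Q_q$ the polynomial $b$ is a norm, so every polynomial (4.4) is good.

Fix $M\ge1$ so large that Step 4 applies to all $p\in S_1$. Over $\mathbb R$, the choice $g=(\alpha_\infty/b_\infty)(t+\tau)^M$ with $\tau$ large makes $a$ negative on $[0,\infty)$. This holds because $\alpha(0)<0$ and $\alpha/(tb)$ is bounded on $[\eta,\infty)$ for every $\eta>0$. Negativity is also an open condition on the lower coefficients of $g$.

By strong approximation, we can choose those coefficients in $\mathbb Q$, close to the selected ones at $S_1$ and at the real place, and integral outside $S_1\cup\{q\}$. Then $\xi\sim[a,b]$ over every completion of $\mathbb Q$, and hence over $\mathbb Q$. ∎

## 5. Main results

The first two theorems concern the system (1.1), with rational data and under the standing assumptions.

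**Theorem 1.** *There is a rational solution with*
$$\operatorname{rank}F(K)\le r+\min(r,3).$$
*For every $r\ge1$, there is a regular minimal system with at most six states for which no rational solution has smaller rank.*

*Proof.* Lemma 7 gives a factor of height $2r$. Lemmas 8 and 5(a) give one of height $r+3$. All zeros of $\chi=\det(sI+A_2)$ lie in the open right half plane. So $\chi$ is coprime to $\bar\chi$, and none of its irreducible divisors has an imaginary zero. Lemma 2 therefore applies to both factors. Sharpness is Lemma 1. ∎

When $D'D$ is invertible, the Riccati residual is the Schur complement of $D'D$ in $F(K)$. Its rank can thus be reduced to at most $\min(m,3)$ over $\mathbb Q$, while it stays nonnegative.

**Theorem 2.** *Let $\varphi$ be as in (2.2).*

*(a) $K^+$ is a limit of rational solutions if and only if every irreducible divisor of $\varphi$ over $\mathbb Q$ that has a zero on the imaginary axis has all its zeros there.*

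*(b) In that case, $K^+$ is the limit of a nondecreasing sequence of rational solutions with $\operatorname{rank}F(K_j)\le2r$. For every $r$, some system satisfying the condition in (a) requires rank $2r$.*

*(c) If $\varphi$ has only simple zeros, there is such a sequence with $\operatorname{rank}F(K_j)\le r+\min(r,3)$.*

*Proof.* Under the condition in (a), Lemmas 7 and 3 give the sequence in (b). If $\varphi$ has only simple zeros, it has none on the axis, since it is nonnegative there. So (b) applies, and Lemmas 8, 5(b) and 3 give the bound $r+3$ as well. This proves (c).

For necessity in (a), let an irreducible $\pi\mid\varphi$ have a zero $i\omega$ and a zero off the axis. Since $\bar\pi=\pm\pi$, it has a zero $z$ with $\operatorname{Re}z>0$. Let $K$ be a rational solution, and write $F(K)=L'\Delta L$ over $\mathbb Q$. By (2.1), $\operatorname{rank}LG(i\omega)=\operatorname{rank}Z(i\omega)<r$. So $\pi$ divides all minors of $LG$ of order $r$, and $F(K)$ has rank less than $r$ on $\mathcal N_z$. This property passes to limits. But $F(K^+)$ has rank $r$ on $\mathcal N_z$, by the right inverse from [1], applied after a stabilizing feedback.

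For sharpness in (b), take $r$ copies of (1.3). Then $\varphi=(2-s^2)^r$, $K^+=(\sqrt2-1)I$ and
$$\operatorname{rank}F(K)=r+\operatorname{rank}\big(2I-(K+I)^2\big).$$
If $K$ is rational and this rank is below $2r$, then $K+I$ has both eigenvalues $\pm\sqrt2$. Hence $\|K-K^+\|\ge2\sqrt2$. ∎

**Theorem 3.** *Let $\Phi=\Phi^*$ be a matrix over $\mathbb Q[s]$ of rank $r\ge1$, nonnegative on the imaginary axis. Then $\Phi=Y^*Y$ for a matrix $Y$ over $\mathbb Q[s]$ with $r+3$ rows. For no $r$ can $r+3$ be lowered.*

*Proof.* A unimodular congruence reduces $\Phi$ to a nonsingular block and a zero block. Apply Lemmas 8 and 5(a), with $\Delta=I$ and $\chi=1$.

For sharpness, take $\Phi=\operatorname{diag}(7,1,\dots,1)$. If $r+2$ rows sufficed, evaluation at $s=0$ and Witt cancellation would express 7 as a sum of three rational squares, which is impossible. ∎

## 6. Conclusions

Over $\mathbb Q$, the rank $r$ of [1] is replaced by two sharp bounds. Feasibility requires up to $r+\min(r,3)$. Approaching the optimal cost, when this is possible, requires up to $2r$.

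Several questions are left open. The construction in Section 4 gives no bound on the size of the numbers in $K$, and we do not know whether it can be carried out in polynomial time. We have not given a procedure for finding the least rational rank of an individual system. Finally, the examples of Lemma 1 have multiple zeros when $r\ge3$, so they do not decide whether Theorem 2(c) is sharp in that range.
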